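# Gradient Explosion in Batch-Normalized Networks Beyond the Symmetric Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. (2019) showed that in a wide batch-normalized network with batch size $B\ge4$, squared gradient norms grow with depth at rate at least $(B-2)/(B-3)$. They assumed that backpropagation may use independent weights, and that the batch covariance converges to a fully symmetric fixed point. We remove the first assumption. For odd activations we also remove the second: the sharp factor $(B-2)/(B-3)$ is gained at every layer, for every loss and every affinely independent batch. For general activations we show that one surviving symmetry of the limit is enough for exponential growth. In particular, at two-block fixed points of rank at least two the rate is at least $1+\frac1{4(B-3)}$. For $B=3$, every layer contributes a factor of order $\log N$, where $N$ is the width. The proofs use Poincaré and Hardy inequalities for scale-invariant functions.

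## 1 Introduction

Batch normalization (Ioffe & Szegedy, 2015) holds the forward signal of a deep network at a fixed scale, but it amplifies the backward signal. Yang, Pennington, Rao, Sohl-Dickstein and Schoenholz (2019, Thm 3.9) computed the rate at which squared gradient norms grow with depth in a wide network at initialization. For $B\ge4$ they found that it is at least
$$\kappa:=\frac{B-2}{B-3},$$
with equality only for affine activations.

Their theorem rests on two assumptions. The first is *gradient independence*: the backward pass is computed with a fresh copy of the weights. The second is that the batch covariance converges to the fixed point invariant under all permutations of the samples, called BSB1. Their Gegenbauer expansion needs the isotropy of that fixed point.

The second assumption can fail. The same paper observes activations, such as powers of ReLU, for which the batch splits into two blocks and converges to a "BSB2" fixed point. It leaves open whether gradient independence is justified, whether gradients explode at BSB2 fixed points, and what happens at $B=3$.

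**Our Contributions.** We address these three questions and weaken the fixed point assumption.

1. The gradients of the actual network converge to their mean field values, despite the singular Jacobian of batchnorm. For $B=3$ they grow by a factor of order $\log N$ per layer (Theorem 3.2).
2. For odd activations, the factor $\kappa$ is gained at each layer and for each loss, with no assumption on the forward dynamics (Theorem 3.3). The same holds for all activations if the weights are centered. Without centering, this layerwise statement fails at large $B$ for every Lipschitz activation that is not odd up to a constant (Proposition 3.4).
3. For every activation and every covariance, a single layer gains the factor $\kappa$ in trace (Theorem 3.5).
4. For every activation, gradients explode exponentially at any regular fixed point that retains a nontrivial symmetry (Theorem 3.6). This covers BSB1 with the original constant, BSB2 with an explicit constant, and fixed points with more blocks.

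We do not obtain a many-layer theorem for all activations and all inputs simultaneously. Section 4 lists the cases that remain.

## 2 Related Work

The order-to-chaos picture for random networks is due to Poole et al. (2016) and Schoenholz et al. (2017). The closest precedent for our method is Jacot et al. (2019), who used the Gaussian Poincaré inequality to show that a centered, standardized pointwise nonlinearity produces chaos. The spectrum of the spherical Laplacian also appears in the rate formula of Yang et al. (2019). We apply these inequalities as matrix inequalities along anisotropic trajectories, and add a Hardy inequality for the directions that symmetry does not control. That inequality is in the spirit of Blanchet et al. (2007), and we prove it directly.

Yang (2019) justified gradient independence for many architectures, but excluded batchnorm because its Jacobian is singular. Yang (2020) extended this to a general tangent kernel calculus and computed the batchnorm kernel. Our convergence proof uses the conditional Gaussianity of pre-activations, as in Lee et al. (2018), and treats the singularity directly.

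Daneshmand et al. (2021) and Joudaki et al. (2023) study the forward pass at finite width. Meterez et al. (2024) prove that gradients stay bounded for linear activations and orthogonal weights when the batch size equals the width. Soleymani et al. (2026) construct weights for which the Lipschitz constant is exponential in depth. These results do not give lower bounds at Gaussian initialization for general activations.

## 3 Theory

Let $B\ge3$, let $V=\{h\in\mathbb R^B:\sum_ih_i=0\}$, and let $G$ be the orthogonal projection onto $V$. For $h\in V\setminus\{0\}$ put
$$\hat h=\sqrt B\,h/|h|,\qquad f(h)=G\,\phi(\hat h),$$
where the activation $\phi$ acts coordinatewise. As in Yang et al., the batchnorm regularizer is zero, and the scale and shift parameters are absorbed into $\phi$.

Let $X^1\in\mathbb R^{N_0\times B}$ have columns $x_i-\bar x$, where $x_1,\dots,x_B$ are the inputs. The network is
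$$H^\ell=W^\ell X^\ell/\sqrt{N_{\ell-1}},\qquad X^{\ell+1}=f(H^\ell)\ \text{ row by row},\qquad y=H^L\in V .$$
Here $W^\ell\in\mathbb R^{N_\ell\times N_{\ell-1}}$ has independent standard Gaussian entries, $N_1=\dots=N_{L-1}=N$, and $N_L=1$. Batchnorm subtracts batch means, so including $G$ and omitting biases only centers the output.

Throughout we assume the following.

- The inputs are affinely independent.
- On $I_B=[-\sqrt{B-1},\sqrt{B-1}]$, which contains every $\hat h_i$, the function $\phi$ is Lipschitz, and it is $C^1$ outside a finite set. This is somewhat stronger than the $L^2$ condition of Yang et al.
- $f\not\equiv0$. For $B\ge4$ this just says that $\phi$ is not constant on $I_B$ (Lemma A.1).

**Notation.** Symmetric matrices act on $V$, and $\succ,\succeq$ refer to the positive semidefinite order there. We write $\mathcal T\{T\}$ for an operator applied to a matrix, and $\rho$ for the spectral radius.

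**Definition 3.1.** A matrix $\Sigma\succeq0$ is *regular* if its rank is at least two and either $\phi$ is $C^1$ near $0$ or all $\Sigma_{ii}>0$. For $h\sim\mathcal N(0,\Sigma)$ set
$$\mathcal V(\Sigma)=\mathbb E\,f(h)f(h)^T,\qquad \mathcal T_\Sigma\{T\}=\mathbb E\,Df(h)\,T\,Df(h)^T ,$$
the latter for regular $\Sigma$ of rank at least three.

The forward dynamics is $\Sigma^1=(X^1)^TX^1/N_0$ and $\Sigma^{\ell+1}=\mathcal V(\Sigma^\ell)$. Every $\Sigma^\ell$ is positive definite, although the limit may be singular. The operator $\mathcal T_\Sigma$ preserves the order $\succeq$. It is the adjoint of the backward operator of Yang et al., restricted to $V$.

### 3.1 Gradients at Large Width

Define $\hat\Theta^\ell_{ij}=\langle\nabla_{W^\ell}y_i,\nabla_{W^\ell}y_j\rangle$. For any differentiable loss $\mathcal L(y)$,
$$\|\nabla_{W^\ell}\mathcal L\|^2=\delta^T\hat\Theta^\ell\delta,\qquad \delta=\nabla\mathcal L(y).$$

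**Theorem 3.2 (Gradient independence is not needed).** Fix $1\le\ell\le L$ and let $N\to\infty$.

1. If $B\ge4$, then $\hat\Theta^\ell$ converges in probability to
$$\Theta^\ell:=\mathcal T_{\Sigma^{L-1}}\circ\dots\circ\mathcal T_{\Sigma^\ell}\{\Sigma^\ell\}\succ0,\qquad \Theta^L:=\Sigma^L .$$
2. If $B=3$, then $\hat\Theta^\ell/(\log N)^{L-\ell}$ converges in probability to a deterministic positive definite matrix.

The second part confirms the explosion that Yang et al. conjectured for $B=3$, with no condition on the forward dynamics. In the rest of this section $B\ge4$.

### 3.2 Gradient Backpropagation Without a Fixed Point

We say that the weights are *centered* if, for $\ell\ge2$, the mean of each row of $W^\ell$ is subtracted before use, as in Huang et al. (2017). The first part of Theorem 3.2 then holds with $\mathcal V(\Sigma)$ replaced by $\operatorname{Cov}f(h)$.

**Theorem 3.3 (Every layer amplifies every gradient).** Suppose that $\phi-\phi(0)$ is odd, or that $\phi$ is arbitrary and the weights are centered. Then
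$$\Theta^\ell\succeq\kappa\,\Theta^{\ell+1}\qquad(1\le\ell<L).$$
Consequently, for each $\eta>0$, with probability tending to one as $N\to\infty$,
$$\|\nabla_{W^\ell}\mathcal L\|^2\ge(\kappa-\eta)\,\|\nabla_{W^{\ell+1}}\mathcal L\|^2$$
simultaneously for all layers and all losses. The constant $\kappa$ is optimal.

The covariances may converge to any fixed point, degenerate, or fail to converge. The first hypothesis includes tanh, the sigmoid, sine and all odd polynomials. It cannot be relaxed.

**Proposition 3.4.** Suppose that the weights are not centered, $\phi$ is Lipschitz on $\mathbb R$, and $\phi-\phi(0)$ is not odd. There is a constant $C$ such that, for all large $B$ and $L=2$, some batch and some nonzero $\delta\in V$ satisfy $\delta^T\Theta^1\delta\le\frac CB\,\delta^T\Theta^2\delta$.

From here on the weights are not centered. For general activations, the sharp factor survives over one layer on differences of samples.

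**Theorem 3.5 (One layer, any activation, any covariance).** Let $\Sigma\succ0$ and $a=e_i-e_j$. Then
$$a^T\mathcal T_\Sigma\{\Sigma\}\,a\ge\kappa\,a^T\mathcal V(\Sigma)\,a,\qquad\text{and hence}\qquad \operatorname{tr}\mathcal T_\Sigma\{\Sigma\}\ge\kappa\operatorname{tr}\mathcal V(\Sigma).$$
The trace inequality is an equality exactly when $\phi$ is affine on $I_B$ and $\Sigma$ is a multiple of $G$.

At the BSB1 fixed point, $\Sigma$ is a multiple of $G$ and the ratio of the traces is the rate of Yang et al. Their inequality and its equality case are therefore a special case.

### 3.3 Symmetry-Broken Fixed Points

Let $\Gamma$ be a group of permutations of the batch. Let $Q\subset V$ be the subspace it fixes, and let $Z$ be the orthogonal complement of $Q$ in $V$. Thus $\dim Q$ is the number of orbits minus one, and $Z$ is spanned by the vectors $e_i-e_j$ with $i,j$ in a common orbit.

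A $\Gamma$-invariant matrix splits as $\Sigma=\Sigma_Z+\Sigma_Q$. The condition $\Sigma_Z\neq0$ says that some two samples in a common orbit have not merged.

**Theorem 3.6 (One surviving symmetry causes gradient explosion).** Let $\phi$ be any activation. Suppose that $\Sigma^\ell\to\Sigma^*$, where $\Sigma^*$ is regular and $\Gamma$-invariant with $\Sigma^*_Z\ne0$. Put $r=\operatorname{rank}\Sigma^*$ and $k=\operatorname{rank}\Sigma^*_Q$. If $r\ge3$, then
$$\lim_{L\to\infty}(\operatorname{tr}\Theta^1)^{1/L}=\rho(\mathcal T_{\Sigma^*})\quad
\begin{cases}\ge1+\dfrac1{r-2}&\text{if }k=0,\\[2mm] \ge1+\dfrac1{4(r-2)}&\text{if }k=1,\\[2mm] >1&\text{if }k\ge2.\end{cases}$$
If $r=2$, then $(\operatorname{tr}\Theta^1)^{1/L}\to\infty$.

The symmetry is required only of the limit, and not of the inputs. At BSB1 we have $k=0$ and $r=B-1$, which gives $\kappa$. A BSB2 matrix is invariant under permutations within each of two blocks. Then $\dim Q=1$, so $\Sigma^*_Z\neq0$ whenever $r\ge2$. Since $r\le B-1$, we obtain the following.

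**Corollary 3.7.** For every activation, if $\Sigma^\ell$ converges to a regular BSB2 fixed point, then squared gradient norms grow at rate at least $1+\frac1{4(B-3)}$.

For $C^1$ activations, regularity only asks that $r\ge2$. The same is true for ReLU. Indeed, $\Sigma^*_{ii}=0$ would give $f_i(h)<0$ almost surely, and hence $\mathcal V(\Sigma^*)_{ii}>0$, a contradiction.

When the inputs themselves have two-block symmetry, convergence is not needed.

**Theorem 3.8.** If $\Sigma^1$ is invariant under a group with two orbits, then for every activation and every $\delta\in Z$,
$$\delta^T\Theta^1\delta\ge\Big(1+\frac1{4(B-3)}\Big)^{L-1}\delta^T\Theta^L\delta .$$

## 4 Conclusion

Gradient explosion under batch normalization follows from a spectral gap for scale-invariant functions, and that gap does not depend on isotropy. The only obstruction to iterating it is the mean of $f(h)$. This mean vanishes for odd activations, is removed by weight centering, and is confined to $Q$ by symmetry.

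For activations that are not odd, we have no many-layer bound for general trajectories that fail to converge, or whose limit has no nontrivial symmetry or is not regular. The last case includes limits of rank one. We also do not know whether the factor $1/4$ in Corollary 3.7 can be removed. Throughout, the width tends to infinity before the depth.

## Appendix A: Techniques

This appendix collects the tools. Appendix B proves the width limit, Appendix C the results of Section 3.2, and Appendix D those of Section 3.3.

### A.1 The Batchnorm Map

The map $f$ is bounded and homogeneous of degree zero, and it commutes with permutations. Let $\Lambda$ be the Lipschitz constant of $\phi$ and put $u=h/|h|$. Then
$$Df(h)=\frac{\sqrt B}{|h|}\,G\operatorname{diag}(\phi'(\hat h))\,(G-uu^T),\qquad \|Df(h)\|\le\frac{\sqrt B\,\Lambda}{|h|}.\tag{1}$$
If $\Sigma$ has rank at least two and $\Sigma_{ii}>0$, then $\hat h_i$ has no atoms. If $\Sigma_{ii}=0$, then $\hat h_i=0$. So for regular $\Sigma$, the map $f$ is $C^1$ near almost every $h\sim\mathcal N(0,\Sigma)$.

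For regular $\Sigma$ of rank $r$, write $h=R\,\Sigma^{1/2}\omega$. Here $R^2\sim\chi^2_r$, and $\omega$ is independent of $R$ and uniform on the unit sphere of $\operatorname{range}\Sigma$. Define
$$\mathcal A_\Sigma\{T\}=\mathbb E\,Df(\Sigma^{1/2}\omega)\,T\,Df(\Sigma^{1/2}\omega)^T .$$
For $r\ge3$ we have $\mathbb ER^{-2}=1/(r-2)$, so $\mathcal T_\Sigma=\mathcal A_\Sigma/(r-2)$. For $v\in V$ we write $\psi_v=\langle v,f\rangle$.

**Lemma A.1.**

1. If $B\ge4$ and $f\equiv0$, then $\phi$ is constant on $I_B$.
2. If $f\not\equiv0$, then $\psi_v$ is nonconstant for every $v\neq0$. Hence $\mathcal V(\Sigma)$, $\operatorname{Cov}f(h)$ and $\mathcal A_\Sigma\{T\}$ are positive definite whenever $\Sigma,T\succ0$.

*Proof.* (1) For $s\in I_B$, the vector $(s,\frac{-s}{B-1},\dots,\frac{-s}{B-1})$ has squared norm at most $B$. Adding a suitable multiple of $e_3-e_4$ makes it a value of $\hat h$. So $f\equiv0$ gives $\phi(s)=\phi(-s/(B-1))$, and iterating gives $\phi(s)=\phi(0)$.

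(2) The values of $f$ span a nonzero permutation-invariant subspace of $V$. Subtracting from a nonzero vector its image under a suitable transposition shows that this subspace contains some $e_i-e_j$. It is therefore all of $V$, and $\psi_v\not\equiv0$.

Summing over all permutations gives $\sum_\pi\psi_v(\pi h)=0$, so $\psi_v$ is not a nonzero constant either. Finally, a nonconstant locally Lipschitz function on the connected set $V\setminus\{0\}$ has nonzero gradient on a set of positive measure. ∎

**Lemma A.2.** If $\Sigma_j\succ0$ and $\Sigma_j\to\Sigma\ne0$, then $\mathcal V(\Sigma_j)\to\mathcal V(\Sigma)$. If moreover $\Sigma$ is regular of rank at least three, then $\mathcal T_{\Sigma_j}\to\mathcal T_\Sigma$.

*Proof.* Take $h_j=\Sigma_j^{1/2}g$ and $h=\Sigma^{1/2}g$ with a common standard Gaussian $g$. Then $f(h_j)\to f(h)$ almost surely, which gives the first claim.

In the second case, also $Df(h_j)\to Df(h)$ almost surely. The variables $|h_j|^2$ stochastically dominate $c\chi^2_3$ for a fixed $c>0$. By (1), $\mathbb E\|Df(h_j)\|^{5/2}$ is bounded, which gives uniform integrability. ∎

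### A.2 Poincaré and Hardy Inequalities

We use two classical facts about a Lipschitz function $\psi$ of mean zero.

- On the unit sphere of $\mathbb R^r$ with $r\ge2$, we have $\mathbb E|\nabla_S\psi|^2\ge(r-1)\mathbb E\psi^2$.
- Under the standard Gaussian measure, we have $\mathbb E|\nabla\psi|^2\ge\mathbb E\psi^2$.

In both cases equality holds exactly for linear functions.

**Lemma A.3.** Let $g=(z,w)$ be standard Gaussian in $\mathbb R^n\times\mathbb R^k$, with $n\geq1$ and $r=n+k\ge3$. Let $\psi$ be homogeneous of degree zero and Lipschitz on the unit sphere.

(a) If $\mathbb E\psi=0$, then $\mathbb E|\nabla\psi|^2\ge\frac{r-1}{r-2}\mathbb E\psi^2$. Equality holds exactly when $\psi=\langle b,g\rangle/|g|$ for some $b$.

(b) The same inequality holds if instead $\psi$ vanishes on a hyperplane $b^\perp$. Equality then forces $\psi$ to be a multiple of $\langle b,g\rangle/|g|$ on each side of it.

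(c) Suppose that $k\ge1$, that $\psi\not\equiv0$, and that each $\psi(\cdot,w)$ has mean zero on every sphere $|z|=t>0$. Then $\mathbb E|\nabla_z\psi|^2>\mathbb E\psi^2$.

(d) If in (c) we have $k=1$, then $\mathbb E|\nabla_z\psi|^2\ge\big(1+\frac1{4(r-2)}\big)\mathbb E\psi^2$.

*Proof.* (a) With $g=R\omega$ we have $|\nabla\psi(g)|^2=R^{-2}|\nabla_S\psi(\omega)|^2$. Use independence, $\mathbb ER^{-2}=1/(r-2)$, and the spherical inequality.

(b) Restrict $\psi$ to one side of the hyperplane and extend it by odd reflection. The extension is Lipschitz on the sphere and has mean zero, so (a) applies. Average the resulting inequalities for the two sides.

(c) For $w\ne0$, the function $\psi(\cdot,w)$ is bounded and Lipschitz, with Gaussian mean zero. A bounded linear function is zero, so the Gaussian inequality is strict whenever $\psi(\cdot,w)\not\equiv0$. Integrate over $w$.

(d) Write $z=t\theta$ with $|\theta|=1$. Put $s=w/t$ and $\psi=\eta(\theta,s)$. The variables $R,\theta,s$ are independent, and $s$ has density $p(s)\propto(1+s^2)^{-r/2}$. Moreover
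$$|\nabla_z\psi|^2=t^{-2}\big(s^2\eta_s^2+|\nabla_\theta\eta|^2\big),\qquad t^{-2}=(1+s^2)R^{-2}.$$
Set $q=(1+s^2)p$. The spherical inequality in $\theta$ has constant $n-1=r-2$, and gives
$$(r-2)\,\mathbb E|\nabla_z\psi|^2\ge\mathbb E_\theta\int\big(s^2\eta_s^2+(r-2)\eta^2\big)\,q\,ds.\tag{2}$$

Letting $t\to0$ in the mean zero condition shows that $\psi(0,\pm1)=0$. Since $\psi$ is Lipschitz near these points, $\eta$ and $s\eta_s$ are $O(1/|s|)$ as $|s|\to\infty$. Hence all the integrals below converge and the boundary terms vanish.

Expand $\int(s\eta_s+\eta/2)^2q\ge0$ and integrate the cross term by parts, using $sq'=-(r-2)s^2p$. This gives
$$\int s^2\eta_s^2\,q\ \ge\ \frac14\int\eta^2q-\frac{r-2}2\int s^2\eta^2p .$$
The right side of (2) is therefore at least
$$\mathbb E_\theta\int\Big[\big(r-2+\tfrac14\big)(1+s^2)-\tfrac{r-2}2s^2\Big]\eta^2p\,ds\ \ge\ \big(r-2+\tfrac14\big)\,\mathbb E\psi^2 .$$
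Dividing by $r-2$ finishes the proof. ∎

### A.3 Products of Converging Operators

The next lemma is the standard invariant cone argument of Poincaré–Perron theory, combined with positivity.

**Lemma A.4.** Let $\mathcal S_j\to\mathcal S$ be order-preserving linear operators on symmetric matrices. Suppose that $T_j\succ0$ and $T_{j+1}\succeq\mathcal S_j\{T_j\}$ for all $j$. Then
$$\liminf_j(\operatorname{tr}T_j)^{1/j}\ge\rho(\mathcal S).$$
If $T_{j+1}=\mathcal S_j\{T_j\}$ for all $j$, the limit exists and equals $\rho(\mathcal S)$.

*Proof.* For the upper bound, use a norm in which $\|\mathcal S\|$ is arbitrarily close to $\rho=\rho(\mathcal S)$.

For the lower bound, assume $\rho>0$. Split the space into the $\mathcal S$-invariant subspaces $E_+$ and $E_-$ belonging to eigenvalues of modulus equal to $\rho$ and less than $\rho$. Choose $0<a<b<\rho$, with $a$ above all eigenvalue moduli on $E_-$. There are norms with
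$$|\mathcal S Y|\ge b|Y|\ \text{ on }E_+,\qquad |\mathcal S Y|\le a|Y|\ \text{ on }E_- .$$
Give $E_+\oplus E_-$ the maximum of the two norms. Choose $j_0$ so that $\|\mathcal S_j-\mathcal S\|\le\epsilon:=(b-a)/2$ for $j\ge j_0$. For such $j$, if $|Y_-|\le|Y_+|$, then
$$|(\mathcal S_jY)_+|\ge(b-\epsilon)|Y_+|=(a+\epsilon)|Y_+|\ge|(\mathcal S_jY)_-| .$$

Take a nonzero $Y_{j_0}\in E_+$, scaled so that $-T_{j_0}\preceq Y_{j_0}\preceq T_{j_0}$, and put $Y_{j+1}=\mathcal S_j\{Y_j\}$. By induction, $-T_j\preceq Y_j\preceq T_j$ and $|Y_j|\ge c\,a^j$ for some $c>0$. Thus $\operatorname{tr}T_j\ge c'a^j$. Let $a\uparrow\rho$. ∎

## Appendix B: Removing Gradient Independence

Set $c_N=1$ if $B\ge4$, and $c_N=\log N$ if $B=3$. In this appendix only, for $B=3$ we define $\mathcal T_\Sigma:=\frac12\mathcal A_\Sigma$.

**Lemma B.1.** Let $K_N\to\Sigma\oplus T$ be covariance matrices on $V\oplus V$, with $\Sigma\succ0$. Let $(h_\alpha,\dot h_\alpha)$, for $\alpha\le N$, be independent with law $\mathcal N(0,K_N)$. Then the empirical second moment matrix of the vectors
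$$\big(f(h_\alpha),\ c_N^{-1/2}Df(h_\alpha)\dot h_\alpha\big)$$
converges in probability to $\mathcal V(\Sigma)\oplus\mathcal T_\Sigma\{T\}$.

*Proof.* Let $\Sigma_N$ be the covariance of $h$. Gaussian regression gives $\dot h=M_Nh+\xi$, where $M_N\to0$ and $\xi$ is independent of $h$ with covariance tending to $T$. By (1),
$$|Df(h)M_Nh|\le\sqrt B\,\Lambda\,\|M_N\|\to0$$
uniformly in $h$. By Cauchy–Schwarz, it suffices to prove the claim with $\xi$ in place of $\dot h$.

Write $h=R\Sigma_N^{1/2}\omega$. Then $Df(h)\xi=Y/R$, where $Y=Df(\Sigma_N^{1/2}\omega)\xi$. The radius $R$ is independent of $(f(h),Y)$. The fourth moments of $Y$ are bounded in $N$, and $\mathbb E[Y\mid h]=0$. Dominated convergence gives $\mathbb EYY^T\to\mathcal A_\Sigma\{T\}$. The first diagonal block converges to $\mathcal V(\Sigma)$ because $f$ is bounded.

If $B\ge4$, then $\mathbb ER^{-5/2}<\infty$. The summands in the other blocks thus have bounded moments of order $5/4$. The weak law for triangular arrays gives the claim.

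If $B=3$, then $R^2\sim\chi_2^2$. For large $t$,
$$\mathbb P(R^{-2}>t)\le\frac1{2t},\qquad \mathbb E[R^{-2};R^{-2}\le t]=\tfrac12\log t+O(1),\qquad \mathbb E[R^{-4};R^{-2}\le t]\le\frac t2 .$$
Truncate at $t=N\sqrt{\log N}$. With probability tending to one, no term is removed. The truncated version of
$$\frac1{N\log N}\sum_\alpha R_\alpha^{-2}Y_\alpha Y_\alpha^T$$
has mean tending to $\frac12\mathcal A_\Sigma\{T\}$, and its entries have variance $O((\log N)^{-3/2})$. The off-diagonal block has expected norm $O((\log N)^{-1/2})$, because $\mathbb ER^{-1}<\infty$. ∎

*Proof of Theorem 3.2.* Applying the first block of Lemma B.1 successively gives
$$\hat\Sigma^j:=(X^j)^TX^j/N_{j-1}\to\Sigma^j\succ0$$
in probability. The lemma applies conditionally to random covariances that converge in probability, by passing to almost surely convergent subsequences. When $\hat\Sigma^j\succ0$, the rows of $H^j$ have densities on $V$. So the network is differentiable at its weights with probability tending to one, and we work on that event.

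Let $\dot W$ be an independent copy of $W^\ell$, and let dots denote derivatives in the direction $\dot W$. Given the earlier layers, the rows of $(H^\ell,\dot H^\ell)$ are independent with law $\mathcal N(0,\hat\Sigma^\ell\oplus\hat\Sigma^\ell)$.

For $j>\ell$, the matrix $W^j$ is independent of $(X^j,\dot X^j)$. The rows of $(H^j,\dot H^j)$ are therefore conditionally independent Gaussians. Their covariance is the empirical second moment matrix of $(X^j,\dot X^j)$.

Apply Lemma B.1 at each layer, rescaling the derivative by $c_N^{-1/2}$ each time. We obtain
$$c_N^{-(L-\ell)/2}\,\dot y\ \Rightarrow\ \mathcal N(0,\Theta^\ell),$$
where $\Theta^\ell=\mathcal T_{\Sigma^{L-1}}\circ\dots\circ\mathcal T_{\Sigma^\ell}\{\Sigma^\ell\}$. This matrix is positive definite by Lemma A.1.

On the other hand, given all the weights, $\dot y$ has law $\mathcal N(0,\hat\Theta^\ell)$. Comparing characteristic functions, for all $\delta\in V$ and $t\in\mathbb R$,
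$$\mathbb E\exp\Big(-\frac{t^2}2\,\frac{\delta^T\hat\Theta^\ell\delta}{c_N^{L-\ell}}\Big)\ \longrightarrow\ \exp\Big(-\frac{t^2}2\,\delta^T\Theta^\ell\delta\Big).$$
By the continuity theorem for Laplace transforms, $\delta^T\hat\Theta^\ell\delta/c_N^{L-\ell}$ converges in law to the constant $\delta^T\Theta^\ell\delta$, and hence in probability. Polarization completes the proof. ∎

**Centered weights.** Let $B\geq4$. Centering the rows of $W^j$ has the same effect as subtracting the mean row from $X^j$ and from $\dot X^j$. By the weak law used in Lemma B.1, these mean rows converge to $\mathbb Ef(h)$ and to $0$. The proof thus goes through with $\mathcal V(\Sigma)$ replaced by $\operatorname{Cov}f(h)$, which is positive definite by Lemma A.1.

## Appendix C: Backward Dynamics

For $\Sigma\succ0$ and $v\in V$, the function $\psi(g)=\psi_v(\Sigma^{1/2}g)$ is homogeneous of degree zero on a space of dimension $r=B-1$. It satisfies
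$$\mathbb E|\nabla\psi|^2=v^T\mathcal T_\Sigma\{\Sigma\}v,\qquad \mathbb E\psi^2=v^T\mathcal V(\Sigma)v .\tag{3}$$
For this value of $r$ we have $\frac{r-1}{r-2}=\kappa$.

*Proof of Theorem 3.3.* Apply Lemma A.3(a) to $\psi-\mathbb E\psi$, for every $v$. This gives
$$\mathcal T_\Sigma\{\Sigma\}\succeq\kappa\operatorname{Cov}f(h).$$
If $\phi-\phi(0)$ is odd, then $f$ is odd, because $G$ removes constants. In that case $\operatorname{Cov}f(h)=\mathcal V(\Sigma)$. With centered weights, $\operatorname{Cov}f(h)$ is itself the next covariance. In both cases,
$$\mathcal T_{\Sigma^\ell}\{\Sigma^\ell\}\succeq\kappa\,\Sigma^{\ell+1}.$$
Applying the order-preserving map $\mathcal T_{\Sigma^{L-1}}\circ\dots\circ\mathcal T_{\Sigma^{\ell+1}}$ gives $\Theta^\ell\succeq\kappa\Theta^{\ell+1}$.

Since $\Theta^{\ell+1}\succ0$, Theorem 3.2 shows that $\hat\Theta^\ell\succeq(\kappa-\eta)\hat\Theta^{\ell+1}$ for all $\ell<L$, with probability tending to one. This covers all losses at once. For $\phi(x)=x$ and $\Sigma^1$ a multiple of $G$, every application of Lemma A.3(a) is an equality, so $\kappa$ is optimal. ∎

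*Proof of Proposition 3.4.* Let $\mu(s)=\mathbb E\phi(s\zeta)$, with $\zeta$ standard normal. If $\mu$ were constant on $(0,\infty)$, it would equal $\phi(0)$. Uniqueness of the Laplace transform, in the variable $x^2$, would then give $\phi(x)+\phi(-x)=2\phi(0)$. So $\mu$ is continuous and nonconstant, and there are $0<s_1<1<s_2$ with $\mu(s_1)\ne\mu(s_2)$.

Choose $p\in(0,1)$ with $ps_1^2+(1-p)s_2^2=1$. Split the batch into a set $I$ of size $\lfloor pB\rfloor$ and its complement $J$. Take orthogonal inputs for which $\Sigma^1=GSG$, where $S$ is diagonal with entries $s_1^2$ on $I$ and $s_2^2$ on $J$. Let
$$\delta=\mathbf 1_I/|I|-\mathbf 1_J/|J| .$$

Write $h=GS^{1/2}g$ with $g$ standard Gaussian in $\mathbb R^B$. As $B\to\infty$, the batch mean of $S^{1/2}g$ tends to $0$, and $|h|^2/B\to1$. The law of large numbers and the Lipschitz property give $\langle\delta,f(h)\rangle\to\mu(s_1)-\mu(s_2)$ in probability. Hence $\liminf_B\delta^T\Theta^2\delta>0$. By (1),
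$$\delta^T\Theta^1\delta\le s_2^2\,|\delta|^2B\Lambda^2\,\mathbb E|h|^{-2}\le\frac{s_2^2\Lambda^2B}{s_1^2(B-3)}\,|\delta|^2=O(1/B).$$
Comparing the two bounds proves the claim. ∎

*Proof of Theorem 3.5.* For $a=e_i-e_j$, the function
$$\psi_a(h)=\phi(\hat h_i)-\phi(\hat h_j)$$
vanishes on the hyperplane $h_i=h_j$. Lemma A.3(b) and (3) give the first inequality. The second follows from $\sum_{i<j}(e_i-e_j)(e_i-e_j)^T=BG$.

Suppose the trace inequality is an equality. Then equality holds for every pair, so for each ordered pair $(i,j)$ there is a constant $c_{ij}$ with
$$\phi(\hat h_i)-\phi(\hat h_j)=c_{ij}\,\frac{h_i-h_j}{|\Sigma^{-1/2}h|}\qquad\text{on }\{h_i>h_j\}.$$
On the open set $h_i>h_j>h_m$, add the identities for $(i,j)$ and $(j,m)$ and compare with the one for $(i,m)$. This gives $c_{ij}=c_{jm}=c_{im}$. It follows that all the constants equal a single $c$, and so
$$f(h)=c\,h/|\Sigma^{-1/2}h|,\qquad c\ne0 .$$

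Since $f$ commutes with permutations, the norm $|\Sigma^{-1/2}h|$ is permutation invariant. This forces $\Sigma$ to be a multiple of $G$. Then $G(\phi(\hat h)-c'\hat h)\equiv0$ for some $c'$, and Lemma A.1(1) shows that $\phi(x)-c'x$ is constant on $I_B$. The converse is the equality case of Lemma A.3(a). ∎

## Appendix D: Fixed Points with a Surviving Symmetry

**Proposition D.1.** Let $\Sigma$ be regular and $\Gamma$-invariant, with $\Sigma_Z\ne0$. Put $r=\operatorname{rank}\Sigma$ and $k=\operatorname{rank}\Sigma_Q$. If $r\ge3$, then
$$\mathcal T_\Sigma\{\Sigma_Z\}\succeq\lambda\,\mathcal V(\Sigma)_Z .$$
Here $\lambda=1+\frac1{r-2}$ if $k=0$, $\lambda=1+\frac1{4(r-2)}$ if $k=1$, and $\lambda$ is some number greater than $1$ if $k\geq2$. If $r=2$, then $\mathcal A_\Sigma\{\Sigma_Z\}\succeq c\,\mathcal V(\Sigma)_Z$ for some $c>0$.

*Proof.* Since $f$ commutes with permutations, $\mathcal V(\Sigma)$ and $\mathcal A_\Sigma\{\Sigma_Z\}$ commute with $\Gamma$. They therefore commute with $|\Gamma|^{-1}\sum_{\pi\in\Gamma}\pi$, which is the projection of $V$ onto $Q$. So both are block diagonal for $Z\oplus Q$. The $Q$-block of $\mathcal A_\Sigma\{\Sigma_Z\}$ is positive semidefinite, so it suffices to test the inequalities on $v\in Z$.

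For such $v$, define
$$\psi(z,w)=\psi_v\big(\Sigma_Z^{1/2}z+\Sigma_Q^{1/2}w\big),\qquad z\in\operatorname{range}\Sigma_Z,\quad w\in\operatorname{range}\Sigma_Q .$$
This function is homogeneous of degree zero and Lipschitz on the unit sphere. Each $\pi\in\Gamma$ acts orthogonally on $\operatorname{range}\Sigma_Z$, commutes with $\Sigma_Z^{1/2}$, and fixes $\Sigma_Q^{1/2}w$. Since $\sum_{\pi\in\Gamma}\pi^Tv=0$, we get
$$\sum_{\pi\in\Gamma}\psi(\pi z,w)=0 .$$
Integrating this identity shows that $\psi(\cdot,w)$ has mean zero on every sphere $|z|=t$.

For $r\ge3$ we have
$$v^T\mathcal T_\Sigma\{\Sigma_Z\}v=\mathbb E|\nabla_z\psi|^2,\qquad v^T\mathcal V(\Sigma)v=\mathbb E\psi^2 .$$
The cases $k=0$ and $k=1$ follow from parts (a) and (d) of Lemma A.3. For $k\ge2$, part (c) gives a strict inequality for every nonzero $\psi$. As $v$ varies, these functions form a finite-dimensional space. Compactness of its unit sphere then gives a uniform $\lambda>1$.

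For $r=2$, the quantity $v^T\mathcal A_\Sigma\{\Sigma_Z\}v$ is the spherical average of $|\nabla_z\psi|^2$. If it vanishes, then $\psi$ does not depend on $z$, and the mean zero property forces $\psi\equiv0$. The same compactness argument gives $c>0$. ∎

*Proof of Theorem 3.6.* By Lemma A.2, $\mathcal V(\Sigma^*)=\Sigma^*$. Let $T_j$ denote $\Theta^1$ for the network of depth $j$. Then $T_j\succ0$ and $T_{j+1}=\mathcal T_{\Sigma^j}\{T_j\}$.

Suppose $r\ge3$. Lemmas A.2 and A.4 give $(\operatorname{tr}T_j)^{1/j}\to\rho(\mathcal T_{\Sigma^*})$. Iterating Proposition D.1 gives
$$\mathcal T_{\Sigma^*}^m\{\Sigma^*_Z\}\succeq\lambda^m\Sigma_Z^*\qquad\text{for all }m .$$
Since $\Sigma^*_Z\ne0$, it follows that $\rho(\mathcal T_{\Sigma^*})\ge\lambda$.

Suppose $r=2$. For $\epsilon>0$, define $\mathcal T^\epsilon_\Sigma$ by inserting the indicator of $\{|h|>\epsilon\}$ in the expectation that defines $\mathcal T_\Sigma$. This operator preserves order, and $T_{j+1}\succeq\mathcal T^\epsilon_{\Sigma^j}\{T_j\}$. Its integrand is bounded by (1), so the coupling of Lemma A.2 gives $\mathcal T^\epsilon_{\Sigma^j}\to\mathcal T^\epsilon_{\Sigma^*}$.

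Let $\sigma^2$ be the smallest nonzero eigenvalue of $\Sigma^*$. Then $R>\epsilon/\sigma$ implies $|h|>\epsilon$, and therefore
$$\mathcal T^\epsilon_{\Sigma^*}\{\Sigma_Z^*\}\succeq\mathbb E[R^{-2};R>\epsilon/\sigma]\;\mathcal A_{\Sigma^*}\{\Sigma_Z^*\}\succeq c\,\mathbb E[R^{-2};R>\epsilon/\sigma]\;\Sigma^*_Z .$$
By Lemma A.4,
$$\liminf_j(\operatorname{tr}T_j)^{1/j}\ge c\,\mathbb E[R^{-2};R>\epsilon/\sigma].$$
The right side tends to infinity as $\epsilon\to0$, because $R^2\sim\chi^2_2$. ∎

*Proof of Theorem 3.8.* Every $\Sigma^j$ is $\Gamma$-invariant and positive definite. So Proposition D.1 applies at each layer with $r=B-1$, $k=1$ and $\lambda=1+\frac1{4(B-3)}$. Starting from $\Sigma^1\succeq\Sigma^1_Z$, induction gives $\Theta^1\succeq\lambda^{L-1}\Sigma^L_Z$. For $\delta\in Z$ we have $\delta^T\Sigma^L_Z\delta=\delta^T\Theta^L\delta$, which proves the claim. ∎
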